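# Locally Scale-free Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online conformal prediction are usually stated in terms of one global bound on the scores. Implementations follow the local scale instead, by making the learning rate proportional to the range of a recent window. We show that this rule can destroy validity. With its default parameters, Conformal Optimistic Prediction can cover less than half of the time on bounded i.i.d. scores, even when it is given the true distribution function.

We then prove that validity and local adaptation are compatible. Conformal Ladder Prediction (CLP) corrects an arbitrary forecaster and needs neither a learning rate nor a bound on the scores. On every real sequence and every interval of $n$ rounds, its coverage error is $\tilde O(n^{-1/2})$. Its corrections and its regret scale with the forecaster's recent errors, and earlier errors are forgotten with a logarithmic half-life. CLP also inherits the forecaster's conditional coverage. Lower bounds show that these rates and the half-life are optimal up to logarithmic factors.

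## 1 Introduction

Online conformal prediction adjusts a threshold after each observation so that prediction sets reach a target coverage without distributional assumptions (Gibbs and Candès, 2021). The standard quantile tracker uses a fixed learning rate (Angelopoulos et al., 2023). That rate has the units of the scores, so no single value suits both a turbulent period and the calm period after it.

Conformal Optimistic Prediction (COP; Hu et al., 2025) uses the score distribution to obtain tighter sets, in two ways. An estimated cumulative distribution function (CDF) refines each threshold. In addition, following earlier implementations (Angelopoulos et al., 2023; Wu et al., 2025), the step is multiplied by the range of the last $w$ scores. The coverage theorem for COP allows varying steps, but its bound involves the total variation of their reciprocals. Under the range rule this need not be sublinear.

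This leaves the motivating question open. Can a method work at the current scale of its forecast errors and still be valid on arbitrary data? We show that the range rule does not achieve this, and we give a method that does.

- **The range rule is invalid.** With scale factor $\lambda$, the long-run coverage of COP on i.i.d. scores can fall to $(1-\lambda)(1-\alpha)$ (Theorem 1).
- **Any forecaster can be made valid at its own local scale.** CLP has coverage and local-scale regret on every interval, and its correction never exceeds twice a discounted maximum of past errors (Theorem 2). It preserves conditional coverage whenever the forecaster has it (Theorem 3).
- **Location can be followed as well.** With a built-in forecaster, regret against every constant threshold is controlled by the local ranges of the scores. Over the whole run it is controlled by their quadratic variation (Theorem 4).
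- **The guarantees are nearly optimal.** In particular, no method whose threshold is bounded by a multiple of the largest score in a fixed window can be valid (Theorem 5).

## 2 Background

### 2.1 Problem Setup

Fix $\alpha\in(0,1/2]$. At round $t\ge1$ the learner receives a forecast $c_t\in\mathbb R$, chooses a finite threshold $q_t$, and outputs $\{y:S_t(X_t,y)\le q_t\}$. It then observes the score $s_t=S_t(X_t,Y_t)$. A typical forecast is $c_t=\hat F_t^{-1}(1-\alpha)$ for an estimated CDF $\hat F_t$. Unless stated otherwise, scores and forecasts are arbitrary real numbers.

Write
$$z_t=s_t-c_t,\qquad \mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad \ell(z)=\max\{(1-\alpha)z,\,-\alpha z\}.$$
These are the residual, the miscoverage indicator and the quantile loss. Long-run coverage means
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{err}_t=\alpha.\tag{1}$$

### 2.2 Conformal Prediction for Sequential Data

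Angelopoulos et al. (2024) bound the coverage error under varying step sizes for bounded scores, and Hu et al. (2025) extend the bound to optimistic updates. The integrator of Conformal PID restores coverage around a bounded forecaster, but it must be able to saturate at the global score bound. Bhatnagar et al. (2023) and Gibbs and Candès (2024) control regret on intervals, on a domain of known size.

Parameter-free methods remove the need to know that size (Podkopaev et al., 2024; Zhang et al., 2024; Liu et al., 2026). Their guarantees concern the whole run or a chosen discount factor. To our knowledge, no earlier method combines coverage on every interval with regret proportional to the local scale.

For stochastic data, Liang et al. (2026) obtain optimal conditional coverage rates under drift. Gui et al. (2026) and arXiv:2612.42565 study the conflict between such guarantees and adversarial coverage.

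### 2.3 Adaptive Online Learning

Our building block, Lemma 1, combines known ideas: defensive forecasting (Vovk et al., 2005), second-order updates at many rates (Cesa-Bianchi et al., 2007; Koolen and van Erven, 2015), and fresh starts for interval guarantees (Hazan and Seshadhri, 2009; Daniely et al., 2015). Geometric ladders of scales appear in quantized control (Brockett and Liberzon, 2000). Our new step is a rule for passing errors between scales at no cost in coverage or regret.

Section 3.4 uses the mixture representation of the quantile loss (Ehm et al., 2016). Its variation bound is in the spirit of Chiang et al. (2012) and Rakhlin and Sridharan (2013).

## 3 Method and Theory

### 3.1 Failure of the Window-range Rule

With the scale factor $\lambda$ and learning rate of Sections 3.3 and 4.1 of Hu et al. (2025), COP starts from $q_1=\hat q_1$ and iterates
$$\begin{aligned}\eta_t&=\eta\cdot\mathrm{range}(s_{t-w+1},\dots,s_t),\\ \hat q_{t+1}&=\hat q_t+\eta_t(\mathrm{err}_t-\alpha),\\ q_{t+1}&=\hat q_{t+1}-\lambda\eta_t\big(\hat F_{t+1}(\hat q_{t+1})-(1-\alpha)\big).\end{aligned}\tag{2}$$
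Here $\hat F_{t+1}$ is the empirical CDF of the window. For $t<w$ the window consists of the available scores.

**Theorem 1.** *Let $1/\alpha$ be an integer, $w>1/\alpha$, $\eta\in(0,1]$, $\lambda\in[0,1]$ and $\hat q_1\in\mathbb R$. For every $\delta>0$ there is a two-point distribution on $[0,2]$ such that, on i.i.d. scores from it, (2) satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(1-\mathrm{err}_t)\le(1-\lambda)(1-\alpha)+\delta\qquad\text{almost surely.}$$
*The same holds if $\hat F_{t+1}$ is the true CDF.*

The hypotheses include the defaults $w=100$ and $\lambda=1/2$, at $\alpha=0.1$ or $0.05$. At $\lambda=1$, coverage can be arbitrarily close to zero.

The cause is that the refinement lets $\hat q_t$ sink below the scores while $q_t$ still covers them. When the window becomes quiet, the refinement and the step vanish together and leave the threshold too low. This does not contradict the coverage theorem of Hu et al., whose bound is vacuous here. Appendix A discusses continuous scores and the case $\lambda=0$.

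### 3.2 Conformal Ladder Prediction

A **unit learner** proposes a point $x\in[-1,1]$ and is then offered a bit $e$. It uses three *tests*, $f(x)=x$, $f(x)=1$ and $f(x)=-1$. For each test $f$ and each $j\ge1$ it keeps an account $A_{f,j}$, initially zero. Its $i$-th step is as follows.

1. Add $i^{-2}$ to every account with $2^j\le2i$.
2. Propose the root of the increasing affine function $\Phi(x)=\sum_{f,j}2^{-j}A_{f,j}f(x)$, clipped to $[-1,1]$. Call it $x_i$.
3. *Refuse* an offered bit $e$ if $(x_i,e)$ is $(1,1)$ or $(-1,0)$. A refusal changes nothing, and the proposal stays pending.
4. Otherwise *accept* the bit. Put $g_i=\alpha-e$, multiply each $A_{f,j}$ by $1+2^{-j}g_if(x_i)$, and begin step $i+1$.

By symmetry the first proposal is $0$. Throughout, let
$$H_t=\ln(30t^2),\qquad \tau_t=\lfloor5H_t/\alpha\rfloor+2.$$

**Lemma 1.** *Take $n$ consecutive completed steps among the first $t$ steps of a unit learner, and any test $f$.*

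*(a) $\sum_i g_if(x_i)\le G_t(n):=5\sqrt{\alpha nH_t}+6H_t$.*

*(b) If $g_if(x_i)\ge\alpha/2$ at all $n$ steps, then $n\le5H_t/\alpha$.*

Fix a resolution $\varepsilon>0$. CLP places a unit learner on each level $k=0,1,2,\dots$, with scale $h_k=2^k\varepsilon$ and pending proposal $x^{(k)}$. A level $k\ge1$ is *parked* if $|x^{(k)}|\le1/2$.

> **Algorithm 1: Conformal Ladder Prediction.** For $t=1,2,\dots$:
> 1. Let $k_t$ be the highest level $k\ge1$ that is not parked, or $0$ if there is none.
> 2. Output $q_t=c_t+h_{k_t}x^{(k_t)}$.
> 3. Offer $\mathrm{err}_t$ to level $k_t$. If it refuses, hand the bit to level $k_t+1$.

Level $k_t+1$ is parked, so it accepts. Levels are created when first needed, and a round takes $O(\log(2t))$ arithmetic operations.

Step 3 is the main idea. A learner confined to a small scale cannot prevent the errors caused by a large residual. Discarding those errors would bias coverage, and repaying them later at a larger scale would cost regret. The parked level above has a pending correction that lies inside the smaller range. It would have made the same error with at least the same loss, so it can count the round as its own.

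### 3.3 Coverage and Regret Guarantees

Define the local scale of the residuals and their logarithmic size by
$$m_t=\max\Big\{\varepsilon,\ \max_{1\le r<t}2^{-\lfloor(t-1-r)/\tau_t\rfloor}|z_r|\Big\},\qquad L_t=2+\log_2\max\Big\{1,\ \max_{r\le t}\frac{|z_r|}{\varepsilon}\Big\}.$$
For an interval $I=\{a,\dots,b\}$ of $n$ rounds, write $H=H_b$, $L=L_b$ and
$$\Gamma_I=5\sqrt{\alpha nLH}+6LH.$$
The notation $\tilde O$ hides powers of $L$ and $H$, with $\alpha$ fixed.

**Theorem 2.** *For all real scores and forecasts, every round $t$ and every interval $I$, CLP satisfies the following.*

*(i) Locality: $|q_t-c_t|\le2m_t$.*

*(ii) Coverage: $\big|\sum_{t\in I}(\mathrm{err}_t-\alpha)\big|\le\Gamma_I$.*

*(iii) Regret: for every offset $u\in\mathbb R$,*
$$\sum_{t\in I}\big[\ell(s_t-q_t)-\ell(s_t-c_t-u)\big]\le20\sqrt{\alpha LH\sum_{t\in I}m_t^2}+48H\max_{t\in I}m_t+|u|\,\Gamma_I.$$

*(iv) Long-run coverage: (1)* *holds provided that, for every $\delta>0$, only $o(T)$ of the first $T$ residuals exceed $e^{\delta T}$ in absolute value.*

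The condition in (iv) holds under subexponential growth. By the ergodic theorem it also holds almost surely for any stationary residuals, with no moment assumption.

Suppose, for example, that the residuals have size $1$ for $T$ rounds and size $\sigma\in[\varepsilon,1]$ for the next $T$ rounds. On the second half, a bound based on the global scale gives regret of order $\sqrt T$. Theorem 2 gives $\tilde O(1+\sigma\sqrt T)$. Decreasing $\varepsilon$ costs only a logarithm, so it can be set to the numerical precision of the data.

The next result shows that CLP does not spoil an accurate forecaster. Let the data be random, and let $F_t$ be the conditional CDF of $s_t$ given everything observed before it, including $c_t$. Put
$$d_t=\max_{|y|\le\varepsilon}\big|F_t(c_t+y)-(1-\alpha)\big|.$$

**Theorem 3.** *For every process and every fixed interval $I$,*
$$\mathbb E\sum_{t\in I}\big|F_t(q_t)-(1-\alpha)\big|\le3\,\mathbb E\sum_{t\in I}d_t+2\,\mathbb E\,\Gamma_I.$$

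If $c_t=\hat F_t^{-1}(1-\alpha)$ and $F_t$ is $\Lambda$-Lipschitz, then $d_t\le\|\hat F_t-F_t\|_\infty+\Lambda\varepsilon$. No sign condition like that in Proposition 1 of Hu et al. is needed. Data before $I$ enter only through the logarithmic factors, so past failures of the forecaster do not have to be repaid once it becomes accurate.

### 3.4 Following the Location of the Scores

The term $|u|\Gamma_I$ is large when the forecasts are far from the scores. We remove it with a forecaster built from the events $\{s_t>y\}$ that make up the empirical CDF.

Let $s_0$ be an initial score, set $s_r=s_0$ for $r<0$, and write $e_t(y)=\mathbf 1\{s_t>y\}$. For each $y\in\mathbb R$, put $p_t(y)=e_0(y)$ up to and including the first round with $e_t(y)\ne e_0(y)$. From the next round on, run a unit learner that is offered the bits $e_t(y)$, and let $p_t(y)=(1+x)/2$, where $x$ is its pending proposal. Forecast
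$$c_t=s_{t-1}+\int_{\mathbb R}\big(p_t(y)-e_{t-1}(y)\big)\,dy.\tag{3}$$
The integrand is constant between consecutive ordered scores, so at most $t$ learners are needed. Define the discounted window range
$$R_t=\max\Big\{\varepsilon,\ \max_{j\ge0}2^{-j}\,\mathrm{range}\big(s_{t-(j+2)\tau_t},\dots,s_t\big)\Big\}.$$

**Theorem 4.** *The forecast (3)* *lies between the smallest and the largest of the last $\tau_t$ scores. CLP with this forecast satisfies Theorem 2, and on every interval $I$,*
$$\sum_{t\in I}\ell(s_t-q_t)-\min_{u\in\mathbb R}\sum_{t\in I}\ell(s_t-u)\le C\min\bigg\{R_I\big(\sqrt{\alpha nLH}+H\big),\ \Big(\frac{H^2}{\sqrt\alpha}+\sqrt{LH}\Big)\sqrt{\sum_{t\in I}R_t^2}\bigg\}.$$
*Here $R_I=\max\{\mathrm{range}(s_a,\dots,s_b),\ \max_{t\in I}R_t\}$, and $C$ is an absolute constant.*

Up to logarithms, the first bound is that of a tracker restarted on $I$ and tuned to its location, local range and length. For the second, Cauchy–Schwarz gives
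$$\sum_{t\le T}R_t^2\le T\varepsilon^2+O(\tau_T^2)\sum_{t\le T}(s_t-s_{t-1})^2.$$
The regret over the whole run is therefore $\tilde O\big(\sqrt{\sum_t(s_t-s_{t-1})^2}+\varepsilon\sqrt T\big)$. This makes precise the gain from predictable scores that optimistic updates aim for.

### 3.5 Lower Bounds

**Theorem 5.** *Let $c_t=0$, $K\ge1$ and $B\ge2K\varepsilon$. Consider any algorithm, possibly randomized.*

*(i) Suppose that always $q_t\le K\max\{\varepsilon,|s_{t-W}|,\dots,|s_{t-1}|\}$, and let $n=\lfloor\ln(B/\varepsilon)/\ln(2K)\rfloor$. On some periodic sequence in $[0,B]$, the algorithm misses $n$ consecutive scores in every $n+W$ rounds. If $W=\infty$, it can still be forced to miss $n$ consecutive scores.*

*(ii) Suppose that always $q_t\le Km_t$, with a constant half-life $\tau$ in place of $\tau_t$. If (1)* *holds on all sequences in $[0,B]$, then $\tau\ge(1-\alpha)/(\alpha\lceil\log_2(2K)\rceil)$.*

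*(iii) If $\alpha n\ge1$, there are i.i.d. scores in $\{0,B\}$ on which the expected $n$-round regret against the best constant is at least $B\sqrt{\alpha n}/4$.*

*(iv) If $\alpha n\ge1$ and the scores are i.i.d. with a CDF $F$ satisfying $F(0)=1-\alpha$, then*
$$\mathbb E\Big|\sum_{t\le n}(\mathrm{err}_t-\alpha)\Big|+\mathbb E\sum_{t\le n}\big|F(q_t)-(1-\alpha)\big|\ge\frac{\sqrt{\alpha n}}2.$$

An algorithm that satisfies the condition in (i) without the floor $\varepsilon$ satisfies it for every $\varepsilon>0$. Its coverage on bounded sequences can thus be arbitrarily low. Part (i) also shows that a method with locality needs a term of order $L$ in its coverage bound.

Part (ii) shows that the half-life of CLP is optimal up to $O(\log t)$. Parts (iii) and (iv) match the leading terms of Theorems 2–4 in both $n$ and $\alpha$, up to $O(\sqrt{LH})$. In (iv), this applies to the realized and conditional coverage bounds taken together.

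## 4 Conclusions

A learning rate proportional to a window range can invalidate online conformal prediction even on i.i.d. data. The adaptation it aims for is nevertheless attainable. CLP corrects any forecaster at the scale of its recent errors and has near-optimal coverage and regret on every interval of an unbounded sequence.

Our results are theoretical. We have not optimized the constants or run experiments, and the exact logarithmic factors remain open.

## A Some Discussions

**Continuous scores.** The parameter $\beta$ in Appendix B.1 can be chosen outside a countable set so that neither $q_t$ nor $\hat q_t$ ever equals a possible score. For any fixed horizon, sufficiently small continuous noise then leaves every indicator unchanged. Thus (2), with $\lambda>0$, has no distribution-free coverage rate even for continuous i.i.d. scores.

**No refinement.** The steps in (2) sum to at most $\eta wV$, where $V$ is the total variation of the scores. Hence $|q_t-\hat q_1|\le2\eta wV$. Strictly increasing scores that start at $\hat q_1+1$ and have $V<1/(2\eta w)$ are never covered. This adversarial example applies also when $\lambda=0$.

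## B Proofs

### B.1 Proof of Theorem 1

Let $N=1/\alpha$ and $\mu=\lambda(1-\alpha)$. A score equals $s_*+1$ (a *spike*) with small probability $p<1/w$, and equals $s_*$ otherwise.

Choose $\beta\in(0,1)$ close enough to $1$ that
$$\alpha\beta\ge\alpha-p,\qquad \nu:=\lfloor\lambda(N-1)+1+\beta\rfloor\ge\lambda(N-1)+1.$$
Put $v_t=(\hat q_t-s_*)/\eta$, and choose $s_*\in[0,1)$ so that $v_1\in\alpha(\mathbb Z+\beta)$. Since $\eta_t\in\{0,\eta\}$, every $v_t$ lies in this lattice.

The refinement changes $v_t$ by an amount in $[-\alpha,\mu]$. A round is therefore missed if $v_t<-\mu$ and covered if $v_t\ge1/\eta+\alpha$. It follows that $|v_t|$ is bounded uniformly in $t$, $p$ and $\beta$.

**Cycles.** Start from a time when the last $w$ scores equal $s_*$, and split the remaining scores into i.i.d. cycles. A cycle begins with a *quiet stretch* of non-spikes, whose length is geometric with mean $(1-p)/p$. It continues with a *cluster*, which starts with a spike and ends upon $w$ consecutive non-spikes.

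The mean cluster length stays bounded as $p\to0$. A cluster is *simple* if it has one spike, which has probability at least $1-wp$. During a quiet stretch $q_t=\hat q_t$ is constant, so the whole stretch is missed if $v<0$.

**Simple clusters.** A simple cluster makes $w$ nonzero updates. The first, at the spike, adds $-\alpha$ or $1-\alpha$ to $v$. At each of the others the score is $s_*$, and there are three cases.

- If $v<0$, the CDF value is $0$, so the round is missed exactly when $v<-\mu$.
- If $0<v<1/\eta$, the CDF value is at most $1-p$, whether empirical or true. Since $v\ge\alpha\beta\ge\alpha-p$, the round is covered.
- If $v\ge1/\eta$, then $v>\alpha$ and the round is covered.

These $w-1$ updates thus apply the map $v\mapsto v-\alpha+\mathbf 1\{v<-\mu\}$. The map preserves
$$J=[-\mu-\alpha,\ 1-\mu-\alpha)$$
and moves other points toward $J$ without passing it.

If the cluster starts in or above $J$, it ends in $J$, or it ends above $J$ with $v$ reduced by at least $w\alpha-1\ge\alpha$. In particular it preserves $J$. If it starts below $J$, each update adds $1-\alpha$ until $J$ is reached. So there is an $r_0$, independent of $p$ and $\beta$, such that $v\in J$ after any $r_0$ consecutive simple clusters. Almost surely, the upper density of cycles starting outside $J$ is at most $r_0wp$.

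**The phase.** Each nonzero update subtracts $\alpha$ from $v$ modulo $1$, whether or not it is a miss. At cycle starts, $v\bmod1$ is therefore a random walk on a cyclic group of order $N$.

A simple cluster has $w$ nonzero updates, and a cluster with just two adjacent spikes has $w+1$. The walk is thus irreducible, and it visits each state with limiting frequency $1/N$.

The interval $J$ contains one lattice point for each state, and exactly $\nu$ of them are negative. Hence cycles starting with $v<0$ have lower density at least $\nu/N-r_0wp$.

Each quiet length is independent of the past. The martingale strong law and the renewal strong law now give, almost surely,
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{err}_t\ge\Big(\frac\nu N-r_0wp\Big)\frac{(1-p)/p}{(1-p)/p+O(1)}.$$
Since $\nu/N\ge\alpha+\lambda(1-\alpha)$, a small enough $p$ proves the theorem. ∎

### B.2 Proof of Lemma 1

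An accepted bit changes the total of the accounts by $g_i\Phi(x_i)$. This is zero if the root lies in $[-1,1]$. If the root exceeds $1$, then $\Phi(x_i)<0$, and acceptance forces $g_i>0$. The case of a root below $-1$ is symmetric. The accounts are nonnegative, so each is at most the total of all deposits, which is at most
$$3\sum_{i\ge1}i^{-2}\log_2(2i)<10.$$

Fix $\kappa=2^{-j}$ and write $H=H_t$. Fewer than $1/\kappa$ of our steps precede the first deposit into $A_{f,j}$, and each has $g_if(x_i)\le1$. The first remaining step, if any, deposits at least $t^{-2}$. Over the remaining steps, therefore,
$$\sum_i\ln\big(1+\kappa g_if(x_i)\big)\le\ln(10t^2)\le H-1.\tag{4}$$
Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, summing over all $n$ steps gives
$$\sum_i g_if(x_i)\le\kappa V+H/\kappa,\qquad V=\sum_i g_i^2.\tag{5}$$

Let $Z=-\sum_i g_i$. Because the bits are binary,
$$V=\alpha(1-\alpha)n+(1-2\alpha)Z\le\alpha n+Z_+.$$
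Taking $f=-1$ and $\kappa=1/2$ in (5) gives $Z_+\le\alpha n+4H$. Thus $V\le\bar V:=2\alpha n+4H$.

Let $\kappa$ be the largest power of $1/2$ not exceeding $\sqrt{H/\bar V}$, which is at most $1/2$. Then (5) is at most $3\sqrt{H\bar V}\le G_t(n)$, proving (a).

For (b), take $\kappa=1/2$. This account is open from the first step, so (4) gives $n\ln(1+\alpha/4)\le H$. Finally, $\ln(1+\alpha/4)\ge\alpha/5$. ∎

### B.3 Proof of Theorem 2

Let $x_t$ be the proposal of level $k_t$ at round $t$. Put $\theta_t=h_{k_t}x_t$ and $g_t=\alpha-\mathrm{err}_t$. The *owner* $o_t\in\{k_t,k_t+1\}$ is the level that accepts the bit, and $x'_t$ is its proposal.

At a refusal, either $\theta_t=h_{k_t}<z_t$ or $\theta_t=-h_{k_t}\ge z_t$. In both cases
$$|z_t|\ge h_{k_t}=h_{o_t}/2,\qquad g_tx_t=-|g_t|.\tag{6}$$
Also $|x'_t|\le1/2$ at a refusal. Consequently, on every round,
$$g_tx_t\le g_tx'_t,\qquad g_t\theta_t\le h_{o_t}g_tx'_t.\tag{7}$$

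A level $k\ge1$ receives its first bit by a handover. By (6), at most $L_t$ levels have accepted a bit by round $t$.

**(i)** Fix $t$. Consider a block of rounds $\{r,\dots,r'-1\}$ with $r'\le t$, and let $M$ be its largest absolute residual. Call a level *high* if its scale exceeds $\max\{\varepsilon,2M\}$.

By (6), no high level receives a handover during the block. A parked high level therefore stays parked. If $r=1$, or if $k_r$ is not high, it follows that $h_{k_{r'}}\le\max\{\varepsilon,2M\}$.

Suppose instead that $k_r$ is high. It plays every round until it parks, and on these rounds $|\theta|>h_{k_r}/2>M$. A positive correction then covers and a negative one misses. Each bit is thus accepted, with $gx\ge\alpha/2$. By Lemma 1(b), the level parks within $\tau_t$ rounds.

Every block of length $\tau_t$ therefore satisfies
$$h_{k_{r'}}\le\max\{\varepsilon,\ 2M,\ h_{k_r}/2\}.$$
Cut $\{1,\dots,t-1\}$ into such blocks from the right, and use the case $r=1$ for the leftmost block. Iterating gives $h_{k_t}\le2m_t$, which implies (i).

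**(ii)** Let level $k$ own $n_k$ rounds of $I$. Below we sum only over levels with $n_k>0$. The rounds owned by a level are consecutive steps of its learner. Lemma 1(a) with the two constant tests, followed by Cauchy–Schwarz, gives
$$\Big|\sum_{t\in I}g_t\Big|\le\sum_kG_b(n_k)\le\Gamma_I.$$
The test $f(x)=x$ and the first inequality of (7) give in the same way
$$\sum_{t\in I}g_tx_t\le\Gamma_I.\tag{8}$$

**(iii)** Convexity gives $\ell(z_t-\theta_t)-\ell(z_t-u)\le g_t(\theta_t-u)$. By (ii), the terms involving $u$ sum to at most $|u|\Gamma_I$. By (7), Lemma 1(a) and Cauchy–Schwarz,
$$\sum_{t\in I}g_t\theta_t\le\sum_kh_kG_b(n_k)\le5\sqrt{\alpha LH\sum_{t\in I}h_{o_t}^2}+12H\max_{t\in I}h_{o_t}.$$
The last term uses that the scales form a geometric sequence. Now apply $h_{o_t}\le2h_{k_t}\le4m_t$.

**(iv)** Distinct levels receive their first bits on distinct rounds. By (6), for each $\delta>0$ the number of levels used by time $T$ is at most
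$$O(1)+\frac{\delta T}{\ln2}+\#\{t\le T:|z_t|>e^{\delta T}\}.$$
This number is therefore $o(T)$.

For any $\delta'>0$, a level that has accepted $n$ bits in total has cumulative error at most $G_n(n)\le\delta'n+C_{\delta'}$ in absolute value. Summing over levels gives $|\sum_{t\le T}g_t|\le\delta'T+o(T)$. ∎

### B.4 Proof of Theorem 3

Let $\bar g_t=F_t(q_t)-(1-\alpha)$, which is the conditional mean of $g_t$. We claim that
$$|\bar g_t|\le2\bar g_tx_t+3d_t.$$

If $k_t\ge1$ and $\bar g_tx_t\ge0$, the claim follows from $|x_t|>1/2$.

In the other cases we have $|\bar g_t|\le d_t$, and the claim follows from $|x_t|\le1$. Indeed, if $k_t=0$, then $|q_t-c_t|\le\varepsilon$. If $\bar g_tx_t<0$, then monotonicity places $F_t(q_t)$ between $F_t(c_t)$ and $1-\alpha$.

Since $x_t$ is chosen before $s_t$ is observed, $\mathbb E[\bar g_tx_t]=\mathbb E[g_tx_t]$. Sum the claim over $I$ and apply (8). ∎

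### B.5 Proof of Theorem 4

**Location.** Suppose the last $\tau_t$ bits at $y$ before round $t$ are equal. If the learner at $y$ has not started, then $p_t(y)$ equals that bit by definition.

Otherwise the learner was offered at least $\tau_t-1>5H_t/\alpha$ of these bits. By Lemma 1(b) with a constant test, it refused one. A refusal means that $p$ equals the offered bit, and the learner does not change while that bit repeats. So again $p_t(y)$ equals the common bit.

By (3), $c_t$ lies between the extremes of the last $\tau_t$ scores. This also gives $m_t\le R_t$. Theorem 2(iii) with $u=0$ now bounds the excess loss of $q_t$ over $c_t$ by either of the stated expressions. It remains to bound the regret of $c_t$.

**Reduction to bits.** We have $s_t-c_t=\int(e_t-p_t)\,dy$. Since $\ell$ is convex and positively homogeneous,
$$\ell(s_t-c_t)\le\int\ell\big(e_t(y)-p_t(y)\big)\,dy,\qquad \ell(s_t-u)=\int\ell\big(e_t(y)-\mathbf 1\{u>y\}\big)\,dy.$$
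The regret of $c_t$ against $u$ is therefore at most $\int\rho(y)\,dy$, where
$$\rho(y)=\sum_{t\in I}\big(\alpha-e_t(y)\big)\big(p_t(y)-\mathbf 1\{u>y\}\big).$$

Let $J_t$ be the half-open interval $[\min,\max)$ spanned by $s_{t-\tau_t},\dots,s_t$. Its length is at most $R_t$, and $p_t(y)=e_t(y)$ for $y\notin J_t$. Let $N(y)$ count the $t\in I$ with $y\in J_t$. Let $D(y)$ count the $t\in I$ with $y\notin J_t$ and $e_t(y)\ne\mathbf 1\{u>y\}$.

The terms of $\rho(y)$ fall into three groups.

- At most $N(y)$ bits are accepted. By Lemma 1(a), with the linear test and one constant test, they contribute at most $G_b(N(y))$.
- The round of the first change contributes at most $1$. It lies in $I$ only if $N(y)\ge1$.
- All other rounds have $p_t(y)=e_t(y)$ and contribute at most $0$. Those counted by $D(y)$ contribute at most $-\alpha$.

With $\gamma=9H/\alpha$, we obtain
$$\rho(y)\le\big(G_b(N(y))+1\big)\mathbf 1\{N(y)\ge1\}-\alpha D(y)\le\alpha\big(\gamma\sqrt{N(y)}-D(y)\big).\tag{9}$$
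The union of the $J_t$ has length at most $3R_I$. The first inequality of (9) thus proves the first bound.

**The second bound.** Let $Q^2=\sum_{t\in I}R_t^2$. We treat $y\ge u$; the other half-line is symmetric. Here $D(y)$ counts the $J_t$ whose left endpoint exceeds $y$. For $0\le j\le\log_2n$, put
$$E_j=\big\{y\ge u:\ 2^j\le N(y)<2^{j+1},\ \ D(y)<\gamma\sqrt{N(y)}\big\}.$$
By (9), $\rho$ is nonpositive on the rest of this half-line.

Take $y_0\in E_j$. The number of intervals $J_t$ that meet $[y_0,\infty)$ is at most
$$N(y_0)+D(y_0)\le2^{j+1}+\gamma2^{(j+1)/2}.$$
They cover each point of $E_j\cap[y_0,\infty)$ at least $2^j$ times. Bound their total length by Cauchy–Schwarz and let $y_0$ decrease to $\inf E_j$. This gives
$$2^j|E_j|\le Q\sqrt{2^{j+1}+\gamma2^{(j+1)/2}}.$$
Combining with (9),
$$\int_{E_j}\rho\le2\alpha\gamma Q\big(1+\sqrt\gamma\,2^{-(j+1)/4}\big).$$
Summing over $j$ and both half-lines yields
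$$\int\rho\le4\alpha\gamma Q\big(\log_2(2n)+6\sqrt\gamma\big)=O\big(H^2Q/\sqrt\alpha\big).\qquad∎$$

### B.6 Proof of Theorem 5

**(i)** Repeat a block consisting of the scores $\varepsilon(2K)^i$, $i=1,\dots,n$, followed by $W$ zeros. At the $i$-th nonzero score of a block, the threshold is at most $K\varepsilon(2K)^{i-1}$, so that score is missed. The first $n$ rounds do not use the finiteness of $W$.

**(ii)** Separate single scores equal to $B$ by $\tau\lceil\log_2(2K)\rceil$ zeros. At each nonzero score $m_t\le B/(2K)$, so it is missed. Condition (1) requires the frequency of these scores to be at most $\alpha$, which is the stated inequality.

For the remaining parts we use the bound of Berend and Kontorovich (2013): if $X\sim\mathrm{Bin}(n,\alpha)$ and $1/n\le\alpha\le1-1/n$, then $\mathbb E|X-\alpha n|\ge\sqrt{n\alpha(1-\alpha)/2}$. Since $\alpha\le1/2$, this is at least $\sqrt{\alpha n}/2$.

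**(iii)** Let each score equal $B$ with probability $\alpha$, and let $X$ count these scores. Every threshold has expected loss at least $\alpha(1-\alpha)B$, with equality at $0$ and at $B$. The total losses of these two constants differ by $B|X-\alpha n|$. The expected regret against the better one is therefore at least $B\,\mathbb E|X-\alpha n|/2$.

**(iv)** Let $\xi_t=\mathbf 1\{s_t>0\}$ and $X=\sum_{t\le n}\xi_t$. Given the past and $q_t$, the mean of $|\mathrm{err}_t-\xi_t|$ is $|F(q_t)-(1-\alpha)|$. Take expectations in
$$|X-\alpha n|\le\Big|\sum_{t\le n}(\mathrm{err}_t-\alpha)\Big|+\sum_{t\le n}|\mathrm{err}_t-\xi_t|.\qquad∎$$
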